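# A necessary and sufficient condition for the complex complementarity problem

Claude

*Autonomous unpublished manuscript*

Let the coordinates of $\mathbb C^p$ be divided into blocks, and let $S$ be a product of convex cones, one for each block. We study the system

$$z\in S,\qquad Mz+q\in S^*,\qquad \operatorname{Re}z^H(Mz+q)=0 .$$

Suppose that $p\ge2$ and that the complex matrix $M$ is irreducible with respect to the blocks. We prove that feasibility implies solvability, for every $q$ and every product of polyhedral cones, if and only if $\det(M+D)\ne0$ for all block diagonal $D$ with positive definite Hermitian part. The corresponding statement in real space is false.

For these matrices, the same condition characterizes convexity of all the solution sets. It also characterizes near convexity of the range of $M+T$ for all block diagonal maximal monotone $T$. A criterion for feasibility to imply solvability is then obtained without the irreducibility assumption.

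## Introduction

McCallum [9] studied the complex complementarity problem on products of sectors. Mond [10] showed that feasibility implies solvability on any polyhedral cone when $M$ is positive semi-definite. We determine exactly which matrices have this property on all products of polyhedral cones. Mond's setting has one block, and products of sectors arise when there are $p$ blocks. The case of a single prescribed cone is not characterized here.

In real space, Cottle, Pang and Venkateswaran [3] showed that row sufficiency gives existence and that column sufficiency gives convex solution sets. These two properties are different. Both are stronger than the determinant condition $P_0$, which governs uniqueness for nonlinear networks [15]. A real $P_0$-matrix needs a further condition on its principal pivot transforms before feasibility implies solvability [1].

For irreducible complex matrices these distinctions disappear (Theorem 7). The reason is a rigidity theorem proved with the Schwarz–Pick lemma (Theorem 3). Reducible matrices are treated in Theorem 8.

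We also prove an existence theorem, valid in real or complex space, for a row sufficient matrix and arbitrary maximal monotone blocks (Theorem 5). Its case of polyhedral cones could be obtained by the argument of [3]. In general it extends Minty's theorem on the near convexity of ranges [14, Theorem 12.41] to a class of nonmonotone operators. It does not require the quantitative condition $P_*(\kappa)$ used for orthants and symmetric cones in [7], [8]. Solvability on all real simplicial cones at once was considered in [11].

## Notation and preliminary results

Put $\langle z,w\rangle=\operatorname{Re}z^Hw$ and $S^*=\{w:\langle z,w\rangle\ge0\text{ for all }z\in S\}$. Orthogonality refers to this real inner product. As in [10], a matrix $D$, Hermitian or not, is *positive definite* if $\langle z,Dz\rangle>0$ for $z\ne0$.

Fix a partition $\mathbb C^p=V_1\times\dots\times V_n$ into coordinate blocks, and write $z=(z_k)$ and $M=(M_{kl})$. The *support* of $z$ is $\{k:z_k\ne0\}$. For a set $J$ of indices, $V_J$ is the space of vectors supported in $J$.

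Draw an arc $l\to k$ when $l\ne k$ and $M_{kl}\ne0$. The matrix is *irreducible* if this graph is strongly connected, which is always so when $n=1$.

**PROBLEM (C).** Given closed convex cones $S_k\subset V_k$, their product $S$, and $q\in\mathbb C^p$, find $z$ with

$$z\in S,\qquad w=Mz+q\in S^*,\tag{1}$$

$$\langle z,w\rangle=0 .\tag{2}$$

The problem is *feasible* if (1) can be satisfied. We say that $M$ has *property* (E) if every feasible Problem (C) with polyhedral $S_1,\dots,S_n$ has a solution.

Define

$$\pi_k(z)=\langle z_k,(Mz)_k\rangle,\qquad \pi_k^*(z)=\langle z_k,(M^Hz)_k\rangle .$$

The following are block forms of familiar notions [3], [5]. The matrix $M$ is

- $P$ if every $z\ne0$ has some $\pi_k(z)>0$;
- $P_0$ if every $z\ne0$ has $\pi_k(z)\ge0$ for some $k$ in its support;
- *column sufficient* if $\pi_k(z)\le0$ for all $k$ implies $\pi_k(z)=0$ for all $k$;
- *row sufficient* if $M^H$ is column sufficient.

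Given unit vectors $u_k\in V_k$ for $k\in J$, the real matrix $R=(\langle u_k,Mu_l\rangle)_{k,l\in J}$ is a *compression* of $M$. For real $t$ we have $\pi_k(\sum t_lu_l)=t_k(Rt)_k$, and $R^T$ is the corresponding compression of $M^H$. Thus $M$ has one of the four properties exactly when all its compressions have it, with real vectors and scalar blocks.

A real matrix is $P_0$ in that sense exactly when its principal minors are nonnegative [6]. It follows that $M$ is $P_0$ if and only if $M^H$ is, and that row sufficient matrices are $P_0$.

**THEOREM 1.** *A complex matrix $M$ is $P_0$ if and only if*

$$\det(M+D)\ne0\quad\text{for every block diagonal positive definite }D.\tag{3}$$

*Proof.* If $(M+D)z=0$ and $z\neq0$, then $\pi_k(z)<0$ on the support of $z$.

Conversely, suppose that $\pi_k(z)<0$ on the nonempty support $J$ of $z$, and let $L$ be the complement of $J$. Replace $z_L=0$ by $-(M_{LL}+\tau I)^{-1}M_{LJ}z_J$. For large $\tau$ the inequalities on $J$ persist. Take $D_k=\tau I$ for $k\in L$.

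For any $z_k\ne0$ there is a Hermitian $H_k$ with

$$(Mz)_k+iH_kz_k=\lambda_kz_k,\qquad \lambda_k=\pi_k(z)/|z_k|^2,\tag{4}$$

because $z_k^H(\lambda_kz_k-(Mz)_k)$ is purely imaginary. Take $D_k=-\lambda_kI+iH_k$ for $k\in J$. Then $D$ is positive definite and $(M+D)z=0$. ∎

A *monotone block operator* is a product $T=T_1\times\dots\times T_n$ of maximal monotone operators on the spaces $V_k$. We identify operators with their graphs. The next result is of a standard kind; compare [5, Chapter 3].

**THEOREM 2.** *If $M$ is $P$ and $T$ is a monotone block operator, then $(M+T)^{-1}$ is everywhere defined, single-valued and Lipschitz. In particular, this holds for $M+\varepsilon I+T$ when $M$ is $P_0$ and $\varepsilon>0$.*

*Proof.* Put $M_s=sM+(1-s)I$ for $0\le s\le1$. By compactness there is $c>0$ with $\max_k\langle z_k,(M_sz)_k\rangle\ge c|z|^2$ for all $z$ and $s$. If $q\in(M_s+T)z$ and $q'\in(M_s+T)z'$, monotonicity in each block gives $c|z-z'|\le|q-q'|$.

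The operator $M_0+T$ is onto, by Minty's theorem [14, Theorem 12.12]. If $M_s+T$ is onto and $|s'-s|\,\|M-I\|<c$, the contraction principle shows that $M_{s'}+T$ is onto. Finitely many steps reach $s=1$. ∎

This proof uses only the real inner product, as do those of Theorems 4 and 5. All three therefore hold for real matrices on products of real Euclidean spaces as well.

## A rigidity theorem in complex space

**THEOREM 3.** *An irreducible complex matrix satisfying* (3) *is both row sufficient and column sufficient.*

*Proof.* The hypotheses pass to $M^H$, so it is enough to prove column sufficiency. For $n=1$ this follows from Theorem 1. Let $n\ge2$, and suppose that some $z$ has all $\pi_k(z)\le0$ and one $\pi_j(z)<0$.

*Reduction to scalar blocks.* Choose $H_k$ as in (4), with $H_k=0$ when $z_k=0$, and replace $M$ by $M+i\operatorname{diag}(H_k)$. This preserves (3) and the graph.

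Choose generic orthonormal bases in the blocks, so that every nonzero off-diagonal block has all its entries nonzero. The matrix is then irreducible with respect to the scalar coordinates. By (4), the products $\operatorname{Re}\bar z_r(Mz)_r$ of the scalar coordinates are nonpositive, and one is negative. We may therefore assume that all blocks are scalar.

*Passage to the polydisc.* The matrix

$$A=(I-M)(I+M)^{-1}=2(I+M)^{-1}-I$$

is irreducible. For diagonal $X$ put $h(X)=\det(I-AX)=\det(I-XA)$. This polynomial is affine in each entry $X_k$. By (3) and the identity

$$I-XA=(I+X)\left[M+(I+X)^{-1}(I-X)\right](I+M)^{-1},\tag{5}$$

it has no zero in the open unit polydisc.

Put $a=(I+M)z$ and $b=(I-M)z=Aa$. Since $|a_k|^2-|b_k|^2=4\pi_k(z)$, we can write $a=\Delta b$ with $\Delta$ diagonal and

$$(I-A\Delta)b=0,\qquad |\Delta_k|\le1\text{ for all }k,\qquad |\Delta_j|<1,\qquad b_j\ne0 .\tag{6}$$

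Among all pairs $(\Delta,b)$ satisfying (6), choose one for which $K=\{k:|\Delta_k|=1\}$ has the fewest elements. Then $K\ne\emptyset$ and $j\notin K$.

*Consequences of minimality.* We have $b_k\ne0$ for every $k\in K$, since otherwise $\Delta_k$ could be replaced by $0$. Also, no nonzero kernel vector of $I-A\Delta$ vanishes on all of $K$. Otherwise, replacing $\Delta_K$ by $0$ would give a zero of $h$ in the open polydisc.

If the kernel had dimension at least two, it would contain some $b'\ne0$ with $b'_j=0$. A suitable $b+sb'$ would then satisfy (6) and vanish at an index of $K$. Hence the kernel is the line spanned by $b$.

Moreover,

$$\partial_lh(\Delta)\ne0\qquad(l\in K).\tag{7}$$

Otherwise $h$ would remain zero when $\Delta_l$ is replaced by $(1-\varepsilon)\Delta_l$. As $\varepsilon\to0$, unit kernel vectors of the new matrices approach the line spanned by $b$. Their $j$-th entries are thus eventually nonzero, contrary to minimality.

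*A boundary estimate.* Fix $k\in K$, and let $\Delta^0$ be $\Delta$ with its $k$-th entry replaced by $0$. By (7), $h(\Delta^0)\ne0$. For diagonal $X$ with $X_k=0$ and $h(X)\ne0$, put

$$G(X)=(I-AX)^{-1}A,\qquad f(X)=G_{kk}(X).$$

Writing $e_k$ for a coordinate vector, we have

$$h(X+\xi e_ke_k^T)=h(X)\,(1-\xi f(X)),\qquad \partial_lG_{rs}=G_{rl}G_{ls}\quad(l\ne k).\tag{8}$$

Thus $|f|\le1$ in the open polydisc and $|f(\Delta^0)|=1$. The Schwarz–Pick lemma in the variable $X_j$ gives

$$(1-|X_j|^2)\,|G_{kj}G_{jk}|\le1-|f|^2 .\tag{9}$$

By continuity, (9) holds in the closed polydisc wherever $X_k=0$ and $h(X)\ne0$.

At $\Delta^0$ we have

$$G_{jk}\ne0,\qquad G_{kl}\ne0\quad(l\in K\setminus\{k\}).\tag{10}$$

The first assertion follows from $b=\Delta_kb_k\,G(\Delta^0)e_k$. The second follows from (7) and (8).

Let $L$ be the complement of $K$. Let $U$ consist of the matrices obtained from $\Delta^0$ by varying its entries in $L$ over small discs. We may assume that $h\ne0$ and (10) hold on $U$. By the maximum principle, $|f|=1$ on $U$.

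Fix $X\in U$. From (9) and (10), $G_{kj}(X)=0$. Next take $l\in K\setminus\{k\}$ and replace $X_l$ by $e^{i\tau}X_l$, with $\tau$ real. The right side of (9) is smooth and nonnegative and vanishes at $\tau=0$, so it is $O(\tau^2)$. Hence $G_{kj}=O(\tau^2)$, and at $X$

$$0=\partial_lG_{kj}=G_{kl}G_{lj}.$$

By (10), $G_{lj}(X)=0$. We have shown that $y=G(X)e_j$ vanishes on all of $K$.

*Conclusion.* The equation $y=Ae_j+AXy$, with $y_K=0$, gives

$$A_{KL}(I-X_LA_{LL})^{-1}e_j=0 .$$

This holds for an open set of $X_L$, and therefore throughout the open polydisc. Expanding at $X_L=0$,

$$\sum_{m\ge0}A_{KL}(X_LA_{LL})^me_j=0.\tag{11}$$

Since $A$ is irreducible, its graph has a shortest path $j\to j_1\to\dots\to j_m\to l$ from $j$ to $K$. The vertex $j_r$ has distance $r$ from $j$, so no other ordering of $j_1,\dots,j_m$ gives such a path. The coefficient of $X_{j_1}\cdots X_{j_m}$ in row $l$ of (11) is therefore $A_{lj_m}\cdots A_{j_1j}$, or $A_{lj}$ if $m=0$. It is nonzero, which is a contradiction. ∎

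## Row sufficient matrices and monotone operators

Row sufficiency is a qualitative condition on $M^H$. We first turn it into a growth condition on $M$.

**THEOREM 4.** *If $M$ is row sufficient and $c,\delta>0$, then the set*

$$Z=\{z:\ \pi_k(z)+\delta|z_k|\le c\text{ for all }k\}$$

*is bounded.*

*Proof. Step 1.* Let $R$ be a real row sufficient matrix with scalar blocks. We claim that column $j$ of $(R+D)^{-1}$ is bounded as $D=\operatorname{diag}(d_i)$ ranges over the positive diagonal matrices with $d_j\ge1$.

Write $R[\alpha,\beta]$ for a submatrix and $R[\alpha]$ for a principal one. All terms of

$$\det(R+D)=\sum_\alpha\det R[\alpha]\prod_{i\notin\alpha}d_i\tag{12}$$

are nonnegative. Hence the $(j,j)$ entry of the inverse lies in $[0,1/d_j]$. For $k\ne j$, the numerator of the $(k,j)$ entry is a sum of terms

$$\pm\det R[\alpha\cup k,\alpha\cup j]\prod_{i\notin\alpha\cup\{j,k\}}d_i,\qquad j,k\notin\alpha .$$

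Since $d_j\geq1$, such a term is bounded by a constant multiple of (12) if either $R[\alpha\cup k]$ or $R[\alpha\cup\{j,k\}]$ is nonsingular.

Suppose both are singular while $R[\alpha\cup k,\alpha\cup j]$ is nonsingular. Let $v$ and $v'$ be their respective nonzero left null vectors, extended by zero. Nonsingularity of $R[\alpha\cup k,\alpha\cup j]$ forces $(R^Tv)_j\ne0$ and $v'_j\ne0$. For $x=v+sv'$, the products $x_i(R^Tx)_i$ vanish when $i\ne j$, and the $j$-th equals $sv'_j(R^Tv)_j$. One sign of $s$ contradicts row sufficiency. This proves the claim.

*Step 2.* For the same $R$, we show that

$$Z_R(c)=\{t\ge0:\ t_k(Rt)_k+\delta t_k\le c\text{ for all }k\}$$

is bounded. Choose $\eta>0$ so that $\|Rx\|_\infty\le\delta/4$ whenever $\|x\|_\infty\le\eta$. Given $t\in Z_R(c)$, replace its entries not exceeding $\eta$ by zero. Call the result $t'$ and its support $J$. Then

$$(Rt')_k\le c/t_k-3\delta/4\qquad(k\in J).$$

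If $k\in J$ and $t_k>2c/\delta$, put $d_k=-(Rt')_k/t_k>0$. For the other $k\in J$, put $d_k=\max\{1,-(Rt')_k/t_k\}$.

The vector $(R[J]+D)t'_J$ vanishes at indices of the first kind. At those of the second kind, its entries lie in $[0,\,c/\eta+2c/\delta]$. Step 1, applied to the finitely many matrices $R[J]$, now bounds $t'$, and hence $t$.

*Step 3.* We use a connectedness argument of the kind employed for $P_0$-functions in [13]. Suppose $z^m\in Z$ and $|z^m|\to\infty$. Passing to a subsequence, we may assume that the supports are equal and that the directions $z_k^m/|z_k^m|$ converge. The associated compressions $R^m$ then converge to a compression $R$, which is row sufficient. The positive vector $t^m=(|z^m_k|)$ belongs to $Z_{R^m}(c)$.

The function $g(s)=\delta-(c+1)/s$, with domain $s>0$, is maximal monotone. For small $\varepsilon_m>0$, the set

$$Y_m=\{t>0:\ (R^mt)_k+\varepsilon_mt_k+g(t_k)\le0\text{ for all }k\}$$

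contains $t^m$. It also contains all sufficiently small positive vectors, and it lies in $Z_{R^m}(c+1)$. By Theorem 2 it is a continuous image of the nonpositive orthant, so it is connected.

Thus, for each $\rho>0$ and all large $m$, the set $Z_{R^m}(c+1)$ meets the sphere of radius $\rho$. In the limit, $Z_R(c+1)$ meets every such sphere. This contradicts Step 2. ∎

**THEOREM 5.** *Let $M$ be row sufficient and let $T$ be a monotone block operator. Put*

$$C=\operatorname{conv}\operatorname{ran}(M+T)=\{Mx+y:\ (x_k,y_k)\in\operatorname{conv}T_k\text{ for all }k\}.$$

*Then the range of $M+T$ is nearly convex, that is, it contains the relative interior $\operatorname{ri}C$. If $q$ is an interior point of $C$, then $(M+T)^{-1}q$ is nonempty and compact.*

*Proof.* First let $q$ be interior. Choose finitely many $(x^a,y^a)\in T$ and $\delta>0$ so that the convex hull of the points $Mx^a+y^a$ contains the ball of radius $\delta\sqrt n$ about $q$. Suppose that

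$$q=Mz+\varepsilon z+y,\qquad(z,y)\in T,\qquad0\le\varepsilon\le1 .\tag{13}$$

Put $r_k=\delta z_k/|z_k|$, with $r_k=0$ if $z_k=0$. Write $q+r=M\bar x+\bar y$, where $(\bar x,\bar y)$ is a convex combination of the $(x^a,y^a)$. Averaging the inequalities $\langle z_k-x^a_k,y_k-y^a_k\rangle\ge0$ gives

$$\langle z_k-\bar x_k,\ y_k-\bar y_k\rangle\ge-c_1,$$

with $c_1$ depending only on the chosen points.

Put $\zeta=z-\bar x$. Since $y-\bar y=-M\zeta-\varepsilon z-r$,

$$\pi_k(\zeta)+\varepsilon\langle\zeta_k,z_k\rangle+\langle\zeta_k,r_k\rangle\le c_1 .$$

Here $\langle\zeta_k,z_k\rangle\ge-|\bar x_k|^2/4$ and $\langle\zeta_k,r_k\rangle\ge\delta|\zeta_k|-2\delta|\bar x_k|$. As $\bar x$ stays in a fixed polytope, Theorem 4 bounds all solutions of (13) uniformly.

By Theorem 2, solutions exist for $\varepsilon>0$. The graph of $T$ is closed, so letting $\varepsilon\to0$ proves the last assertion of the theorem.

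Now let $q\in\operatorname{ri}C$. We use induction on the dimension of $\operatorname{dom}T$. If this dimension is zero, $C$ is the whole space. We may thus assume that $C$ has empty interior.

There is then $v\ne0$ such that $\langle v,\cdot\rangle$ is constant on $C$. Put $u=M^Hv$. Since $T$ is a product, the form $\langle u_k,x\rangle+\langle v_k,y\rangle$ is constant on each $T_k$. For $(x,y),(x',y')\in T_k$ and real $s$, it follows that

$$\langle x+sv_k-x',\ y+su_k-y'\rangle=\langle x-x',y-y'\rangle+s^2\pi^*_k(v).$$

If $\pi_k^*(v)\ge0$, maximality makes $T_k$ invariant under the translations $s(v_k,u_k)$. Constancy of the form then gives $\pi^*_k(v)=0$. Hence all $\pi^*_k(v)\le0$. By row sufficiency they all vanish, and every $T_k$ has this invariance.

Choose $k$ with $v_k\ne0$, and choose $(\bar x,\bar y)\in\operatorname{ri}\operatorname{conv}T$ with $M\bar x+\bar y=q$. Let $W\subset V_k$ be the real hyperplane through $\bar x_k$ orthogonal to $v_k$. Form $T'$ by replacing $T_k$ with

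$$T_k'=\{(x,y+sv_k):\ (x,y)\in T_k,\ x\in W,\ s\in\mathbb R\}.$$

This is the sum of $T_k$ and the normal cone operator of $W$. By the invariance, $W$ meets $\operatorname{ri}\operatorname{dom}T_k$, so $T_k'$ is maximal monotone [14, Corollary 12.44]. Its domain has smaller dimension.

Sliding points along $(v_k,u_k)$ into $W\times V_k$ shows that

$$\operatorname{conv}T_k'=\big(\operatorname{conv}T_k\cap(W\times V_k)\big)+\mathbb R(0,v_k).$$

Thus $(\bar x,\bar y)\in\operatorname{ri}\operatorname{conv}T'$, and so $q\in\operatorname{ri}\operatorname{conv}\operatorname{ran}(M+T')$. By induction, $q=Mx+y+sv_k$ for some $(x,y)\in T$ and real $s$. Taking the inner product with $v$ gives $s=0$. ∎

**COROLLARY.** *Let $M$ be row sufficient. For arbitrary closed convex cones $S_k$, Problem* (C) *has a solution if some $z\in\operatorname{ri}S$ has $Mz+q\in\operatorname{ri}S^*$. Moreover, $M$ has property* (E).

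*Proof.* Let $T$ be the normal cone operator of $S$. Problem (C) reads $-q\in(M+T)z$. We have $\operatorname{conv}T=S\times(-S^*)$ and $C=MS-S^*$, so Theorem 5 gives the first assertion.

For polyhedral $S$, the range of $M+T$ is a finite union of polyhedral cones, and so is closed. Since it contains $\operatorname{ri}C$, it equals $C$. Feasibility means exactly that $-q\in C$. ∎

## Exact conditions for solvability

Call an index $k$ *isolated* if $V_k=\mathbb C$, $\operatorname{Re}M_{kk}<0$, and $M_{kl}=0$ for all $l\ne k$.

**THEOREM 6.** *Let the complex matrix $M$ have property* (E). *If $\pi^*_k(v)<0$ for all $k$ in the support $J$ of $v$, then every index in $J$ is isolated.*

*Proof.* Put $u=-M^Hv$, so that $\langle u_l,v_l\rangle>0$ for $l\in J$. Fix $k\in J$, and choose $\zeta,\eta\in V_k$ with

$$\langle u_k,\zeta\rangle=0,\qquad\langle v_k,\eta\rangle=0,\qquad\langle\zeta,\eta\rangle>0 .\tag{14}$$

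Any nonzero $\zeta\perp u_k$ may be used, since it is not a real multiple of $v_k$. The possible $\eta$ then fill an open half of the hyperplane $v_k^\perp$. We claim that

$$(M\zeta)_J\ \text{ and }\ \eta\ \text{ are linearly dependent over }\mathbb R .\tag{15}$$

Choose polyhedral cones as follows.

- For $l\notin J$, let $S_l=\{0\}$.
- For $l\in J\setminus\{k\}$, let $S_l$ have $v_l$ in its interior, with $\langle u_l,\cdot\rangle>0$ on $S_l\setminus\{0\}$.
- Let $S_k=\mathbb R_+\zeta+F$. Here $F$ spans the hyperplane $\eta^\perp\subset V_k$, has $v_k$ in its relative interior, and satisfies $\langle u_k,\cdot\rangle>0$ on $F\setminus\{0\}$.

With $q=\eta-M\zeta$, the point $z=\zeta$ is feasible. Every feasible pair $(z,w)$ satisfies

$$\sum_l\big(\langle u_l,z_l\rangle+\langle v_l,w_l\rangle\big)=\langle v,q\rangle=0,$$

and all the terms are nonnegative. By the choice of cones, $z=a\zeta$ and $w_J=b\eta$ with $a,b\ge0$. Hence $(a-1)(M\zeta)_J=(b-1)\eta$. If (15) failed, we would have $a=b=1$ and $\langle z,w\rangle>0$, contrary to (E). This proves (15).

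A nonzero complex-linear map cannot vanish on a real hyperplane. So if $M_{lk}\ne0$ for some $l\in J\setminus\{k\}$, we can choose $\zeta$ with $M_{lk}\zeta\ne0$, contrary to (15). Since $k\in J$ was arbitrary, $M_{JJ}$ is block diagonal.

In particular $M_{kk}\ne0$, and we can choose $\zeta$ with $M_{kk}\zeta\ne0$. If $V_k$ had complex dimension at least two, we could choose $\eta$ independent of this vector. Hence $V_k=\mathbb C$ and $\operatorname{Re}M_{kk}<0$.

Finally, suppose $M_{kl}\ne0$ for some $l\ne k$. Let $v'_k=1$ and $v'_l=-\varepsilon M_{kl}^H$, with all other blocks zero. For small $\varepsilon>0$, both $\pi_k^*(v')$ and $\pi^*_l(v')$ are negative. What we have just proved, applied to $v'$, gives $M_{kl}=0$, a contradiction. ∎

We can now prove the main result.

**THEOREM 7.** *Let $p\ge2$ and let $M\in\mathbb C^{p\times p}$ be irreducible with respect to the blocks. The following are equivalent.*

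(a) *Every feasible Problem* (C) *on a product of polyhedral cones has a solution.*

(b) *$\det(M+D)\ne0$ for every block diagonal positive definite $D$.*

(c) *$M$ is row sufficient.*

(d) *$M$ is column sufficient.*

(e) *Every Problem* (C) *on a product of polyhedral cones has a convex, possibly empty, solution set.*

(f) *The range of $M+T$ is nearly convex for every monotone block operator $T$.*

*Proof.* Theorem 3 shows that (b) implies (c) and (d). Theorem 5 shows that (c) implies (f). The proof of its corollary shows that (f) implies (a).

Assume (a). The hypotheses exclude isolated indices, so $M^H$ is $P_0$ by Theorem 6. Then $M$ is $P_0$, and Theorem 1 gives (b).

The remaining two implications follow the real arguments of [3]. Assume (d), and let $(z,w)$ and $(z',w')$ be solutions. Then

$$\pi_k(z-z')=-\langle z_k,w'_k\rangle-\langle z'_k,w_k\rangle\le0 .$$

All these inner products therefore vanish, and every convex combination of the two solutions satisfies (1) and (2). This is (e).

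If (b) fails, take $z\ne0$ with $\pi_k(z)<0$ on its support. Put $S_k=\mathbb R_+z_k$ and $q=-Mz$. Then $0$ and $z$ are solutions, but $z/2$ is not. Thus (e) implies (b). ∎

**THEOREM 8.** *An arbitrary complex matrix $M$ has property* (E) *if and only if each strong component $B$ of its graph either consists of an isolated index or satisfies both of the following:*

(i) *$M_{BB}$ satisfies* (3);

(ii) *if $v\in V_B$ and $\pi_k^*(v)=0$ for all $k\in B$, then $M^Hv\in V_B$.*

*Proof. Necessity.* If (i) fails, Theorems 1 and 6 give an isolated index in $B$. No arc enters that index, so it is the whole component.

Suppose (ii) fails for $v$, with $u=(M^Hv)_l\ne0$ and $l\notin B$. There is an arc from $l$ into $B$, so $M_{lk}=0$ for $k\in B$. Take $S_k=\mathbb Rv_k$ for $k\in B$ and $S_l=\mathbb R_+u$, with all other cones $\{0\}$.

Regard $u$ as a vector supported on $l$, and put $q=u-Mu$. Then $z=u$ is feasible. Any feasible pair, with $z_l=tu$, satisfies

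$$0=\langle v,w\rangle=(t-1)|u|^2 .$$

Hence $z_l=w_l=u$, and (2) fails.

*Sufficiency.* Let $x$ be feasible. Order the components so that all arcs between them point forward. We solve for their variables in that order.

Suppose the earlier variables $z_<$ have been found and that $B$ satisfies (i) and (ii). The problem for $B$ has matrix $M_{BB}$ and vector $q_B+M_{B<}z_<$. If it were infeasible, Farkas' lemma in the form of [10, Corollary to Theorem 2] would give $v$ with

$$v\in S_B,\qquad-M_{BB}^Hv\in S_B^*,\qquad\langle v,\ q_B+M_{B<}z_<\rangle<0 .$$

Then $\pi_k^*(v)\le0$ on $B$, and Theorem 3 makes these numbers zero. By (ii), the last inequality is unchanged when $z_<$ is replaced by $x_<$. This contradicts the feasibility of $x$. So the problem for $B$ is feasible, and it is solvable by Theorem 3 and the Corollary.

For an isolated index, the problem involves no other variables and is feasible. Write it as $z\in S$, $mz+q\in S^*$ in $\mathbb C$, where $\operatorname{Re}m<0$. If $S$ is a real subspace, every feasible point is a solution.

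Otherwise $S$ and $S^*$ are sectors with a common axis, and their apertures add up to $\pi$. Multiplication by $-m$ turns $S$ through less than $\pi/2$. Therefore $S^*$ and $-mS$ overlap, and their union is a convex sector. Feasibility gives

$$q\in S^*-mS=S^*\cup(-mS),$$

so either $z=0$ or $z=-q/m$ is a solution. ∎

## Special cases

If $n=1$, condition (3) says that $M$ is positive semi-definite. Theorem 7 thus contains Theorem 5 of Mond [10], and shows that his hypothesis is necessary for its conclusion on all polyhedral cones when $p\ge2$. For $p=1$, every matrix has property (E), by Theorem 8.

If $n=p$, condition (3) says that the polynomial $\det(M+\operatorname{diag}(d_1,\dots,d_p))$ has the half-plane property of [2]. For irreducible $M$, this suffices for feasibility to imply solvability on the sectors of McCallum [9]. When $p\ge2$ it is also necessary, provided that sectors with arbitrary axes, and the cone $\{0\}$, are admitted.

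Identity (5) remains true for block diagonal $X$. Hence (3) holds exactly when $I+M$ is invertible and $A=(I-M)(I+M)^{-1}$ has structured singular value $\mu(A)\le1$, in the sense of Doyle [4]. For $n\le3$ he proved that

$$\mu(A)=\inf_\Lambda\|\Lambda^{1/2}A\Lambda^{-1/2}\|,$$

where $\Lambda$ is a positive scalar on each block. For irreducible $A$ the infimum is attained. So, for at most three blocks, the matrices satisfying the conditions of Theorem 7 are exactly those with $\Lambda M$ positive semi-definite for some such $\Lambda$.

With four scalar blocks the class is strictly larger. There is a matrix $A$ for which $\mu(A)$ is smaller than the infimum [12]. It is irreducible, because for a block triangular matrix both quantities are maxima over the diagonal blocks. Scale $A$ so that $1$ lies strictly between them. Then $M=(I-A)(I+A)^{-1}$ satisfies (a)–(f), but no $\Lambda M$ is positive semi-definite.

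Theorem 5 and its corollary hold in real space, but Theorems 3 and 7 do not. The matrix

$$\begin{pmatrix}0&1&1\\0&2&1\\-1&0&1\end{pmatrix}$$

is irreducible and has nonnegative principal minors, so it satisfies (3) for real diagonal $D$. Take $S=\mathbb R_+\times\mathbb R_+\times\{0\}$ and $q=(-1,0,0)^T$. The problem is feasible, but every feasible point has $z_2\ge1$ and $w_2=2z_2$, so there is no solution.

## References

[1] M. Aganagić and R.W. Cottle, "A constructive characterization of $Q_0$-matrices with nonnegative principal minors", *Math. Programming* 37 (1987), 223–231.

[2] Y.-B. Choe, J.G. Oxley, A.D. Sokal and D.G. Wagner, "Homogeneous multivariate polynomials with the half-plane property", *Adv. in Appl. Math.* 32 (2004), 88–187.

[3] R.W. Cottle, J.-S. Pang and V. Venkateswaran, "Sufficient matrices and the linear complementarity problem", *Linear Algebra Appl.* 114/115 (1989), 231–249.

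[4] J. Doyle, "Analysis of feedback systems with structured uncertainties", *IEE Proc. D* 129 (1982), 242–250.

[5] F. Facchinei and J.-S. Pang, *Finite-dimensional variational inequalities and complementarity problems* (Springer, New York, 2003).

[6] M. Fiedler and V. Pták, "Some generalizations of positive definiteness and monotonicity", *Numer. Math.* 9 (1966), 163–172.

[7] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A unified approach to interior point algorithms for linear complementarity problems* (Lecture Notes in Computer Science 538, Springer, Berlin, 1991).

[8] Z.Y. Luo and N.H. Xiu, "Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones", *Sci. China Ser. A* 52 (2009), 1769–1784.

[9] C.J. McCallum, Jr, "Existence theory for the complex linear complementarity problem", *J. Math. Anal. Appl.* 40 (1972), 738–762.

[10] B. Mond, "On the complex complementarity problem", *Bull. Austral. Math. Soc.* 9 (1973), 249–257.

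[11] A.B. Németh and S.Z. Németh, "Linear complementarity on simplicial cones and the congruence orbit of matrices", arXiv:1608.08895 (2016).

[12] A. Packard and J. Doyle, "The complex structured singular value", *Automatica* 29 (1993), 71–109.

[13] G. Ravindran and M.S. Gowda, "Regularization of $P_0$-functions in box variational inequality problems", *SIAM J. Optim.* 11 (2000), 748–760.

[14] R.T. Rockafellar and R.J.-B. Wets, *Variational analysis* (Springer, Berlin, 1998).

[15] I.W. Sandberg and A.N. Willson, Jr, "Some theorems on properties of DC equations of nonlinear networks", *Bell System Tech. J.* 48 (1969), 1–34.
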